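# THE COST OF EXACT LINE SEARCHES WHEN THE LIPSCHITZ CONSTANT IS MEASURED ON THE FEASIBLE SET

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a convex function whose gradient is $L$-Lipschitz on a compact convex feasible set of diameter at most $D$. The starting point is within distance $R\le D$ of a solution, and the dimension is unrestricted. A method computes $N$ gradients at feasible points and builds its points by linear combinations and projections, with free use of function values. An iteration passes the *Cauchy test* if its gradient is computed at a point at least as good as the result of an exact projected line search from the previous one. For methods that fail the test at most $V<N$ times, we prove that the best worst-case error is
$$\Theta\left(\frac{LR^2}{N^2}\,\min\left\{\ln\frac{ND}{R},\ \sqrt{\frac{N}{V+1}}\right\}\right).$$
For methods that always pass, this is of order $\ln N/N^2$ when $D=R$, and of order $N^{-3/2}$ when $D$ is unrestricted. Every method with the optimal rate $1/N^2$ must fail the test in a positive proportion of its iterations on some problems. The loss disappears if $L$ is a Lipschitz constant on the whole space.

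## 1. Introduction.

Consider the problem
$$(P)\qquad \text{minimize } f(x)\quad\text{subject to } x\in\Omega .$$
Here $\Omega\subset\mathbb R^n$ is compact and convex, $f$ is convex on $\Omega$ and continuously differentiable near it, and
$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\qquad\text{for all } x,y\in\Omega. \tag{1.1}$$
A point $x_0\in\Omega$ is given. For $D\ge R>0$, let $\mathcal P(L,R,D)$ be the class of these problems, in all dimensions, such that $\operatorname{diam}\Omega\le D$ and $\|x_0-x^*\|\le R$ for some solution $x^*$. We write $f^*=f(x^*)$, and $P_\Omega$ for the orthogonal projection onto $\Omega$.

**The question:** our starting point is the paper of Gonzaga, Karas and Rossetto [6]. Their basic algorithm visits only feasible points, and they observe that $L$ need only be a Lipschitz constant on $\Omega$. By [6, Theorem 2.6] with $\mu=0$, its error after $N$ iterations is at most $4\big(f(x_0)-f^*+LR^2/2\big)/N^2$.

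They then add line searches. To preserve the proof, the next gradient must be computed after a move away from the point found by the search, and this move often increases $f$. Their Algorithm 3 replaces the move by a minimization. It performs best in their tests but has no optimality proof, and they suggest alternating it with optimal iterations. We ask whether better searches can make the move unnecessary, or at least rare.

**Methods:** a method computes gradients at $y_0=x_0,y_1,\dots,y_{N-1}$ and returns $y_N$. It may also stop earlier. We adapt the span assumption of Nesterov [11] to constraints. Let $X_k$ be the smallest affine subspace that contains $x_0$ and the points $x_0-\nabla f(y_j)$, $j<k$, and is mapped into itself by $P_\Omega$. We require only that
$$y_k\in\Omega\cap X_k,\qquad k=0,\dots,N. \tag{1.2}$$
This allows any number of projections, function values and exact searches between two gradients.

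**The Cauchy test:** for $y\in\Omega$, let $c(y)$ minimize $f$ on the closure of the arc $\{P_\Omega(y-\lambda\nabla f(y)):\lambda\ge0\}$. An iteration $k\in\{1,\dots,N-1\}$ passes the test if
$$f(y_k)\le f(c(y_{k-1})). \tag{1.3}$$
Algorithm 3 of [6] always passes when its searches are exact and every $\lambda\ge0$ is allowed. So does the *greedy method*, in which $y_k$ minimizes $f$ on all of $\Omega\cap X_k$.

**Earlier work:** the order $LR^2/N^2$ cannot be improved [10, 11]. Without constraints it is compatible with line searches, as shown by Gonzaga and Karas [5] and by Nesterov, Gasnikov, Guminov and Dvurechensky [12]. The version of [12] with exact searches always passes (1.3). Drori and Taylor [4] proved that the unconstrained greedy method is optimal even in its constant.

With constraints and a global Lipschitz constant, the exact optimal bound is due to Jang, Das Gupta and Ryu [8]. Wu, Zhang, Liu and Ouyang [14] showed that the points where projected accelerated methods compute their gradients also have error $O(1/N^2)$. Closest to our construction is an example of Drori [3]. It shows that the inequality
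$$f(x)-f(y)-\nabla f(y)^T(x-y)\ge\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2, \tag{1.4}$$
valid on $\mathbb R^n$, can fail on a convex subset.

Here we show that this failure changes the order of convergence, and we determine by how much. For integers $N\ge2$ and $0\le V\le N-1$, put
$$\omega=\min\Big\{\ln(ND/R),\ \sqrt{N/(V+1)}\Big\}.$$
Section 2 constructs a problem on a simplex where every run with at most $V$ failures has error at least $10^{-9}\omega LR^2/N^2$. Section 3 gives methods with at most $V$ failures and error at most $10^{9}\omega LR^2/N^2$. The constants are not optimized.

We first collect three tools.

**Projections.** If $a\ge0$ and $v^+=P_\Omega(v-ag)$, the optimality condition for $v^+$ gives, for all $x\in\Omega$,
$$a\,g^T(v^+-x)\le(v-v^+)^T(v^+-x)=\tfrac12\big(\|v-x\|^2-\|v^+-x\|^2-\|v^+-v\|^2\big). \tag{1.5}$$
For $v^+=P_\Omega(x_0-\nabla f(x_0)/L)$ we also have $f(v^+)\le f^*+\nabla f(x_0)^T(v^+-x^*)+\frac L2\|v^+-x_0\|^2$. Hence
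$$(f(v^+)-f^*)/L+\tfrac12\|v^+-x^*\|^2\le\tfrac12R^2. \tag{1.6}$$

**Variation of the gradient.** We may assume that $\Omega$ has interior points. Otherwise we work in its affine hull, which changes no projected step. The first part of the next lemma is the Baillon–Haddad theorem on convex sets [13]. The second part replaces (1.4).

LEMMA 1.1. *Assume that $f$ and $\frac L2\|\cdot\|^2-f$ are convex on $\Omega$, as is the case under (1.1). Then for $x,y\in\Omega$,*
$$\|\nabla f(x)-\nabla f(y)\|^2\le L\,(\nabla f(x)-\nabla f(y))^T(x-y), \tag{1.7}$$
*and in particular (1.1) holds. If $y$ minimizes $f$ on $[x,y]$, then for $t\in(0,1)$,*
$$\tfrac12\|\nabla f(x)-\nabla f(y)\|^2\le t^2L^2\|x-y\|^2+L\ln(1/t)\,(f(x)-f(y)). \tag{1.8}$$

*Proof.* Let $x,y$ be interior points. A mollification of $f$ has Hessian between $0$ and $LI$ along $[x,y]$. Its gradient difference is therefore $A(x-y)$ with $0\preceq A\preceq LI$, and $A^2\preceq LA$ gives (1.7) for it. Passing to the limit, and then using continuity, proves (1.7) on $\Omega$.

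Now put $\varphi(s)=f(x+s(y-x))$ and $g(s)=\nabla f(x+s(y-x))$. By (1.7), $\|g'\|^2\le L\varphi''$ almost everywhere. Also
$$\int_0^1s\varphi''(s)\,ds=\varphi'(1)+f(x)-f(y)\le f(x)-f(y).$$
The Cauchy–Schwarz inequality gives $\big(\int_t^1\|g'\|\big)^2\le L\ln(1/t)(f(x)-f(y))$. Since $\|g(t)-g(0)\|\le tL\|x-y\|$, (1.8) follows. □

**Ordered maxima.** Smoothed maxima are a standard source of hard functions [7]. We need one whose curvature does not grow with the number $q$ of entries. For $t>0$, define $h(s)=0$ for $s\le0$ and
$$h'(s)=\min\{1,(1+1/q)(1-e^{-s/t})\}\qquad\text{for } s\ge0.$$
For $a\in\mathbb R^q$ set
$$S_q=a_q,\qquad S_i=a_i+h(S_{i+1}-a_i),\qquad M_t(a)=S_1.$$
The numbers $\alpha_j=\partial M_t/\partial a_j$ are called the *weights*.

LEMMA 1.2. *The function $M_t$ is convex, and its weights are nonnegative with sum 1. Moreover:*

*(i) $a_j-(j-1)t\le M_t(a)\le\max_ia_i$ for every $j$.*

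*(ii) If $\alpha_j>0$, then $a_i<\max_{l\ge j}a_l$ for all $i<j$.*

*(iii) If $a_i\le a_j-2qt$ for all $i<j$, then $\alpha_i=0$ for all $i<j$.*

*(iv) Let the $a_i$ be functions of one variable with Lipschitz derivatives, with $|\dot a_i|\le b$ and $\ddot a_i\le K$ a.e. Then $|\dot M_t|\le b$ and $\ddot M_t\le K+8b^2/t$ a.e.*

*Proof.* The map $(a,s)\mapsto a+h(s-a)$ is convex and nondecreasing in each variable, so $M_t$ is convex. With $h_i=h'(S_{i+1}-a_i)$ and $h_q=0$, we have $\alpha_j=h_1\cdots h_{j-1}(1-h_j)$. From $\max\{0,s-t\}\le h(s)\le\max\{0,s\}$ we get
$$\max\{a_i,S_{i+1}-t\}\le S_i\le\max\{a_i,S_{i+1}\},$$
which gives (i).

In (ii), $h_i>0$ for all $i<j$, so $a_i<S_{i+1}\le\dots\le S_j\le\max_{l\ge j}a_l$. In (iii), $S_{i+1}-a_i\ge qt\ge t\ln(q+1)$, so $h_i=1$.

For (iv), $\dot S_i=(1-h_i)\dot a_i+h_i\dot S_{i+1}$. The one-sided derivatives of $h'$ are at most $(1-h'+1/q)/t$, so
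$$\ddot S_i\le(1-h_i)K+h_i\ddot S_{i+1}+\frac{4b^2}t\Big(1-h_i+\frac1q\Big).$$
Downward induction gives $\ddot S_i\le K+\frac{4b^2}t\big(1+\frac{q-i}q\big)$. □

We say that entry $j$ *leads* if $a_l\le a_j$ for $l>j$ and $a_i\le a_j-2qt$ for $i<j$. By (ii) and (iii), a leading entry has weight 1.

## 2. The example.

Fix integers $m,r\ge1$ and put $J=rm^2$. Split $\{1,\dots,J\}$ into $r$ consecutive *groups* of $m^2$ indices, and each group into $m$ consecutive *blocks* of $m$ indices. The first and last indices of a group are its *ends*. Set
$$\gamma(u)=\frac1m\ln\big(1+(e^m-1)u\big),\qquad \kappa=2\gamma'(0)+1,\qquad H=30J,\qquad W=100m^2e^mH.$$
Note that $\gamma(0)=0$, $\gamma(1)=1$, $\gamma''=-m\gamma'^2$ and $\kappa\le2e^m$. On $[0,1]$ we have $\gamma(u)\ge u$ and $0<\gamma'\le e^m$.

**Example 1.**

*Space.* The variables are $z_i$ and $u_i$, $1\le i\le J$, except that $u_i$ is fixed at 0 when $m^2$ divides $i$. The norm is
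$$\|x\|^2=W^2\sum_iu_i^2+m\sum_{i\text{ an end}}z_i^2+\frac1m\sum_{i\text{ not an end}}z_i^2 .$$
It becomes the standard Euclidean norm after rescaling the coordinates.

*Feasible set.* For $0\le l\le J$, let $\eta_l$ have $z_i=H$ for $i\le l$ and all other variables zero. Let $l'=m^2\lfloor l/m^2\rfloor$, and obtain $\xi_l$ from $\eta_{l'}$ by setting $u_i=1$ for $l'<i\le l$. Define
$$\Omega=\operatorname{conv}\{\xi_l,\eta_l:0\le l\le J\},\qquad x_0=0.$$

*Objective.* Put $d_i=z_i-z_{i+1}$. For group $G$ put $s_G=z_{Gm^2}$ and $w_G=z_{(G-1)m^2+1}-s_G$. For a block $B=\{p+1,\dots,p+m\}$ of that group define
$$\begin{aligned}
\psi(u,w,d)&=-\gamma(u)(w-d+2)+uw+\tfrac12u^2-u,\\
\ell_j&=\kappa\sum_{j<i<p+m}u_i-(H+\kappa m)u_j\qquad(j\in B),\\
\phi_B&=-z_{p+1}+\sum_{p<i<p+m}\psi(u_i,w_G,d_i)+M_{1/2}(\ell_{p+1},\dots,\ell_{p+m}).
\end{aligned}$$
With $B_1,\dots,B_m$ the blocks of group $G$, define
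$$\begin{aligned}
F_G&=M_m\big(\phi_{B_1},\ \phi_{B_2}-3m,\ \dots,\ \phi_{B_m}-3m(m-1),\ -\tfrac12s_G-3m^2\big),\\
Q&=\frac1m\sum_{m\nmid i}d_i^2+2m\sum_Gw_G^2,\\
f&=M_m\big(F_1,\ F_2-11m^2,\ \dots,\ F_r-11m^2(r-1),\ -11J\big)+Q.
\end{aligned}$$

### 2.1. Analysis of the example.

The Cauchy test will force a method along the route $\xi_0,\xi_1,\dots$, one vertex per gradient. Most gradients on this route have a new component of length $\sqrt m$, which allows the solution to lie close to $x_0$. Yet $f$ falls by only $O(1)$ per step on average, while (1.4) would force a fall of order $m$. The saving comes from $\gamma$, which spreads each turn of the gradient over $m$ length scales. The last entry of $F_G$ sends a method that has left the route back to it at the next group.

Let $E_k$ be the subspace where all variables with index greater than $k$ vanish. We write $df(y)$ for the differential, a linear form in the variables. The norm is diagonal, so $\nabla f(y)\in E_k$ exactly when $df(y)$ involves only indices up to $k$.

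LEMMA 2.1. *The set $\Omega$ is a simplex with interior points, and:*

*(i) On $\Omega$, $H\ge z_1\ge\dots\ge z_J\ge0$. The $u_i$ lie in $[0,1]$ and are nonincreasing within each group.*

*(ii) $\Omega\cap E_k=\operatorname{conv}\{\xi_l,\eta_l:l\le k\}$ and $P_\Omega(E_k)\subset E_k$.*

*(iii) Let $y\in\Omega\cap E_k$ and $\nabla f(y)\in E_k$. If $\xi_k$ is the only minimizer of $df(y)$ on $\Omega\cap E_k$, then $f(c(y))\le f(\xi_k)$.*

*Proof.* The distinct nonzero points among the $\xi_l,\eta_l$ form a basis, and (i) holds at each vertex.

Let $T$ be the orthogonal projection onto $E_k$. For $l>k$ we have $T\eta_l=\eta_k$, and $T\xi_l$ is $\xi_k$ or $\eta_k$. Thus $T\Omega\subset\Omega$, which gives the first part of (ii). For $x\in E_k$, the feasible point $TP_\Omega(x)$ is at least as close to $x$ as $P_\Omega(x)$, so the two coincide.

In (iii), for large $\lambda$ the vector $y-\lambda\nabla f(y)-\xi_k$ has nonpositive inner product with $x-\xi_k$ for every vertex $x$ of $\Omega\cap E_k$. By (ii), $P_\Omega(y-\lambda\nabla f(y))=\xi_k$. □

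We can rewrite $\phi_B$ as
$$\phi_B=-\sum_{i\in B}\beta_iz_i+\sum_{p<i<p+m}\Big[(u_i-\gamma(u_i))w_G-2\gamma(u_i)+\tfrac12u_i^2-u_i\Big]+M_{1/2}(\ell). \tag{2.1}$$
Here the $\beta_i$ are the successive decrements of the sequence $1,\gamma(u_{p+1}),\dots,\gamma(u_{p+m-1}),0$. On $\Omega$ they are nonnegative with sum 1, the brackets are nonpositive, and $\ell_j\le-Hu_j$. Hence
$$\phi_B\le-s_G-Hu_{p+m}\qquad\text{on }\Omega. \tag{2.2}$$

LEMMA 2.2. *The function $f$ is convex on a neighborhood of $\Omega$ and satisfies (1.1) with $L=161$.*

*Proof.* The Hessian of $(u,e)\mapsto-\gamma(u)(e+2)+e^2/(2m)$ is
$$\begin{pmatrix}m\gamma'^2(e+2)&-\gamma'\\-\gamma'&1/m\end{pmatrix},$$
which is positive definite for $e>-1$. Also $uw+u^2/2+w^2/2$ is convex. Therefore
$$\psi(u,w,d)+\frac{(w-d)^2}{2m}+\frac{w^2}2$$
is convex where $w-d>-1$ and $u>-e^{-m}$. These conditions define an open convex set containing $\Omega$, because $0\le d_i\le w_G$ on $\Omega$ for the indices involved.

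Since $(w-d)^2\le2w^2+2d^2$, the quadratic form $Q$ dominates the sum of the added terms over any one block. So every $\phi_B+Q$ is convex. Now $M_t$ is convex and nondecreasing, and adding $Q$ to all its entries adds $Q$ to its value. It follows that every $F_G+Q$ is convex, and then that $f$ is convex.

Next move at unit speed along a segment in $\Omega$. Then
$$|\dot u_i|\le1/W,\qquad\sum\dot z_i^2\le m,\qquad\sum\dot w_G^2\le2/m,$$
and hence $\ddot Q\le16$. On $\Omega$ we have $|\partial_u\psi|\le2e^mH$ and $|\dot\ell_j|\le(2\kappa m+H)/W\le1/100$. By (2.1),
$$|\dot\phi_B|\le\sqrt m+m\sqrt{2/m}+\frac{2me^mH}W+\frac1{100}\le3\sqrt m.$$
Each term $\psi$ satisfies
$$\ddot\psi=\big(m\gamma'^2(w-d+2)+1\big)\dot u^2+2\dot u\big(\dot w-\gamma'(u)(\dot w-\dot d)\big)\le\frac{2me^{2m}H}{W^2}+\frac{12me^m}W\le\frac1{2m}.$$
By Lemma 1.2(iv), the second derivative of $M_{1/2}(\ell)$ is at most $16\cdot10^{-4}$. Thus $\ddot\phi_B\le1$.

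Two more applications of Lemma 1.2(iv), with $b=3\sqrt m$ and $t=m$, give $\ddot F_G\le73$ and $\ddot f\le73+72+16=161$. Lemma 1.1 now gives (1.1). □

The next lemma describes the route. Note that if all variables of group $G$ vanish, then $\phi_B=0$ for its blocks and $F_G=0$.

LEMMA 2.3. *(i) $\nabla f(\xi_J)=0$ and $f^*=f(\xi_J)\le-11J$.*

*(ii) For $k<J$, $\xi_k$ minimizes $f$ on $\Omega\cap E_k$, and $f(\xi_k)\ge-12k$. Moreover, $\xi_{k+1}$ is the only minimizer of $df(\xi_k)$ on $\Omega\cap E_{k+1}$.*

*(iii) For $k<J$, every minimizer $y$ of $f$ on $\Omega\cap E_k$ satisfies $\nabla f(y)\in E_{k+1}$ and $f(c(y))\le f(\xi_{k+1})$.*

*Proof.* At each $\xi_k$ the vector $z$ is constant on every group, so $Q$ and $dQ$ vanish. If $s_G=H$, then $F_G\le-H/2=-15J$ by (2.2). In the outer maximum, $2qt=2(r+1)m\le4J$. So at $\xi_J$ the constant entry leads, which proves (i).

Let $k<J$, and let $k+1$ lie in the block $B=\{p+1,\dots,p+m\}$ of group $G$. Put $\bar k=k-(G-1)m^2$. We evaluate the three maxima at $\xi_k$.

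In the block, $\ell_j\le-H$ for $j\le k$ and $\ell_j=0$ for $j>k$, so $\ell_{k+1}$ leads. Since $\psi(1,0,0)=-5/2$ and $\psi(0,0,0)=0$, we get $\phi_B\ge-3(k-p)$. The gradient of $\psi$ is $(-2\gamma'(1),0,1)$ at $(1,0,0)$ and $(-\kappa,0,0)$ at $(0,0,0)$. Hence
$$d\phi_B(\xi_k)=-z_{k+1}-\Gamma_ku_{k+1}-2\gamma'(1)\sum_{p<i\le k}u_i,\qquad\text{with }\Gamma_k>H. \tag{2.3}$$

In $F_G$, the entry of $B$ is at least $-3\bar k$. Later entries are at most $-3\bar k$. Earlier ones are at most $-H\le-3m^2-2(m+1)m$ by (2.2). So $B$ leads, and $F_G\ge-4\bar k$ by Lemma 1.2(i).

In $f$, the entry of $G$ is at least $-11k$. Later entries are at most $-11k$, and earlier ones are at most $-15J$. So $G$ leads, $f(\xi_k)\ge-12k$, and $df(\xi_k)$ is the form (2.3).

On $\Omega\cap E_k$ this form is smallest at $\xi_k$, so $\xi_k$ minimizes $f$ there. Its value at $\xi_k$ exceeds $-2$, because $\gamma'(1)<1/m$. Its value at $\eta_{k+1}$ is $-H$. If $\xi_{k+1}\ne\eta_{k+1}$, its value at $\xi_{k+1}$ is at most $-\Gamma_k<-H$. This proves (ii).

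For (iii), the optimality conditions at $y$ and $\xi_k$ make the right side of (1.7) nonpositive. So $\nabla f(y)=\nabla f(\xi_k)\in E_{k+1}$, and Lemma 2.1(iii) applies. □

We now show that a method which discovers a new group is sent back to the route, wherever it stands.

LEMMA 2.4. *Let $k=Gm^2$ with $0\le G<r$, and let $y\in\Omega\cap E_k$. Then $\nabla f(y)\in E_{k+1}$. If $\nabla f(y)\notin E_k$, then $f(c(y))\le f(\xi_{k+1})$.*

*Proof.* At $y$, the outer entries from position $G+1$ on are $-11m^2G,\ -11m^2(G+1),\dots$ By Lemma 1.2(ii), the weights beyond position $G+1$ vanish. Therefore
$$df(y)=\sum_{j\le G}\alpha_j\,dF_j(y)+dQ(y)+\alpha_{G+1}\,df(\xi_k). \tag{2.4}$$
Only the last term involves an index greater than $k$. This proves the first claim.

Suppose that $\alpha_{G+1}>0$, and let $j\le G$. By Lemma 1.2(ii), $F_j(y)<-11m^2$. By Lemma 1.2(i), $F_j\ge-s_j/2-4m^2$. So $s_j/2>7m^2$ at $y$. By (2.2), all block entries of $F_j$ are then at most
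$$-s_j\le\big(-\tfrac12s_j-3m^2\big)-2(m+1)m.$$
Hence the last entry leads, and $dF_j(y)$ is the form $-s_j/2$. This form is smallest on $\Omega$ at $\xi_{k+1}$.

The form $dQ(y)$ is nonnegative on $\Omega$ and zero at $\xi_{k+1}$. By Lemma 2.3(ii), $\xi_{k+1}$ is therefore the only minimizer of (2.4) on $\Omega\cap E_{k+1}$. Lemma 2.1(iii) finishes the proof. □

### 2.2. Complexity.

THEOREM 2.5. *Let $L>0$, $D\ge R>0$, $N\ge2$ and $0\le V\le N-1$. There is a problem in $\mathcal P(L,R,D)$, with $\Omega$ a simplex of dimension at most $8N$, on which every run that satisfies (1.2) and fails (1.3) at most $V$ times has*
$$f(y_N)-f^*\ \ge\ 10^{-9}\,\frac{LR^2}{N^2}\min\left\{\ln\frac{ND}R,\ \sqrt{\frac N{V+1}}\right\}.$$

*Proof.* Take $m=\max\{1,\lfloor\omega/12\rfloor\}$, so that $m\ge\omega/24$ and $(V+1)m^2\le N$. Let $J$ be the least multiple of $m^2$ that is at least $3N$. Then $J\le4N$. Consider a run on Example 1. By Lemma 2.1(ii), if the gradients at $y_0,\dots,y_{j-1}$ lie in $E_k$, then so does $y_j$.

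*Progress of the run.* Let $T_G$ be the first $j\le N-1$ with $\nabla f(y_j)\notin E_{Gm^2}$. It exists exactly for $G=0,\dots,\bar G-1$, for some $\bar G\le r$. We claim that for $G\le\bar G-2$, the interval $(T_G,T_{G+1}]$ contains a failure or has length at least $m^2$.

Suppose it contains no failure and has length $j_0<m^2$. Put $k=Gm^2$. We show by induction on $j=0,\dots,j_0$ that all gradients up to iteration $T_G+j$ lie in $E_{k+j+1}$, and that
$$f(c(y_{T_G+j}))\le f(\xi_{k+j+1}).$$
For $j=0$ this is Lemma 2.4. If it holds for some $j<j_0$, the next point lies in $E_{k+j+1}$ and passes the test. It therefore minimizes $f$ on $\Omega\cap E_{k+j+1}$, and Lemma 2.3(iii) gives the statement for $j+1$. The case $j=j_0$ contradicts the definition of $T_{G+1}$, which proves the claim.

The claim gives $\bar G-1\le V+N/m^2$, so $\bar Gm^2\le2N$. Since $y_N\in E_{\bar Gm^2}$, Lemma 2.3 yields
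$$f(y_N)-f^*\ge11J-24N\ge3J.$$

*Size of the problem.* Put $R_0=\|\xi_J\|$. There are at most $2J/m^2$ ends, so $JH^2/m\le R_0^2\le3JH^2/m$. Hence
$$\frac{f(y_N)-f^*}{161R_0^2}\ge\frac m{144900J^2}\ge\frac m{2.4\cdot10^6N^2}. \tag{2.5}$$
If $m=1$, there are no variables $u_i$ and $\operatorname{diam}\Omega=R_0$. Otherwise $12m\le\ln(ND/R)$. Two vertices differ in at most $2m^2$ of the $u_i$, so
$$\frac{(\operatorname{diam}\Omega)^2}{R_0^2}\le1+\frac{2m^2W^2}{R_0^2}\le1+\frac{10^4m^7e^{2m}}N\le1+\frac{e^{12m}}N\le\frac{4D^2}{R^2}.$$

Finally, rescale the space so that $R_0$ becomes $R/2$, and the objective so that the Lipschitz bound becomes $L$. This preserves (1.2), (1.3) and the ratio bounded in (2.5). The diameter is now at most $D$, and $m\ge\omega/24$ gives the stated bound. □

COROLLARY 2.6. *Let $C\ge1$ and $\ln N>10^9C$. Suppose that a method satisfying (1.2) has error at most $CLR^2/N^2$ on all of $\mathcal P(L,R,R)$. Then on some problem of this class it fails the Cauchy test at least $10^{-18}N/C^2-1$ times.*

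*Proof.* We may assume this number is positive. Let $V+1$ be the largest integer smaller than $10^{-18}N/C^2$. Then $\omega>10^9C$, so the run on the problem of Theorem 2.5 has more than $V$ failures. □

**Remark:** in the example $\nabla f(x^*)=0$, so $f(x_0)-f^*\le LR^2/2$. The basic algorithm of [6] therefore has error at most $4LR^2/N^2$ on it. For $V=0$ and large $D$, this beats every method that always passes the test by a factor of order at least $\sqrt N$.

**Remark:** the example also fits the standing hypotheses of [6], with a larger global constant. Since $f$ is convex with a Lipschitz gradient on a neighborhood of $\Omega$, the usual proof of (1.4) works for $x,y\in\Omega$ with some large constant in place of $L$. By [1], that inequality implies that $f$ and $\nabla f$ extend from $\Omega$ to a convex function on $\mathbb R^n$ with a Lipschitz gradient.

## 3. Matching algorithms.

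We give one algorithm for each term in $\omega$. Both satisfy (1.2). They use exact minimizations over polytopes, and their purpose is to show that Theorem 2.5 is sharp. Below, $r_k=\|v_k-x^*\|$.

The first algorithm takes its search directions from the optimistic gradient method of Chiang et al. [2]. Using that method for acceleration, with changes of the gradient paid for by (1.4), is an idea of Joulani, Raj, György and Szepesvári [9]. We pay with (1.8) instead.

**Algorithm A.** *No failures*

> Data: $x_0$, $v_0=x_0$, $\Lambda=\ln(N^2D/R)$, $\tau=1/(6L\Lambda)$, $a_k=\tau\max\{k-1,0\}$.
>
> FOR $k=0,\dots,N-1$
>
> - $g_k=\nabla f(x_k)$
> - $v_{k+1}=P_\Omega(v_k-a_kg_k)$, $\quad w_{k+1}=P_\Omega(v_{k+1}-a_{k+1}g_k)$
> - $x_{k+1}$ minimizes $f$ on $\operatorname{conv}\{x_k,c(x_k),w_{k+1}\}$

THEOREM 3.1. *Let $N\ge2$. On $\mathcal P(L,R,D)$, Algorithm A always passes the Cauchy test, and*
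$$f(x_N)-f^*\le60\,\frac{LR^2}{N^2}\ln\frac{ND}R.$$

*Proof.* The test holds by construction. Put $\varepsilon_k=f(x_k)-f^*$, and define $g_N$ and $v_{N+1}$ by the same formulas. By (1.6), $\varepsilon_1\le LR^2/2$.

For $k\ge1$, optimality of $x_k$ gives $\varepsilon_k\le g_k^T(x_k-x^*)\le g_k^T(w_k-x^*)$. Apply (1.5) to $v_{k+1}$ with $x=x^*$, and to $w_k$ with $x=v_{k+1}$. Adding the results gives
$$\begin{aligned}a_k\varepsilon_k&\le\tfrac12(r_k^2-r_{k+1}^2)+a_k(g_k-g_{k-1})^T(w_k-v_{k+1})-\tfrac12\|w_k-v_{k+1}\|^2\\&\le\tfrac12(r_k^2-r_{k+1}^2)+\tfrac12a_k^2\|g_k-g_{k-1}\|^2.\end{aligned}$$
Use (1.8) with $t=R/(N^2D)$, and sum over $k=2,\dots,N$. With $\Sigma=\sum_{k=2}^N(k-1)\varepsilon_k$, summation by parts gives $\sum_{k=2}^N(k-1)^2(\varepsilon_{k-1}-\varepsilon_k)\le\varepsilon_1+3\Sigma$. Hence
$$\tau\Sigma\le\frac{R^2}2+\frac{\tau^2L^2R^2}N+\frac\tau6(\varepsilon_1+3\Sigma).$$
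Since $\tau L\le1/6$, we get $\tau\Sigma\le1.1R^2$. The result follows from $\Sigma\ge N^2\varepsilon_N/4$ and $\Lambda\le2\ln(ND/R)$. □

**Remark:** if $f$ is convex with an $L$-Lipschitz gradient on all of $\mathbb R^n$, then (1.4) replaces (1.8), and the same proof with $\Lambda=1$ gives $O(LR^2/N^2)$. So Theorem 2.5 depends on measuring $L$ on $\Omega$.

The second algorithm keeps a point $p_k$ displaced toward $v_k$, as in the move of [6]. It normally uses $\nabla f(x_k)$ in place of $\nabla f(p_k)$, and computes the latter only when it is sure to yield a large gain. Its parameters are
$$\tau=\frac{10^{-8}}L\sqrt{\frac{V+1}N},\qquad\rho^2=\frac{64R^2}{V+1},\qquad K=\Big\lfloor\frac{N-1}2\Big\rfloor,$$
$$a_k=\tau(k+10^4),\qquad\theta_k=\frac4{k+10^4+1},\qquad\beta_k=\theta_k(1+4La_k).$$

**Algorithm B.** *At most $V$ failures*

> Data: $x_0$, $v_1=P_\Omega(x_0-\nabla f(x_0)/L)$, $C_1=\operatorname{conv}\{v_1,c(x_0)\}$.
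>
> FOR $k=1,\dots,K$
>
> - $x_k$ minimizes $f$ on $C_k$, and $p_k$ minimizes $f$ on $(1-\theta_k)C_k+\theta_kv_k$
> - $\sigma$ is the left derivative of $s\mapsto f(x_k+s(p_k-x_k))$ at $s=1$
> - $g=\nabla f(x_k)$, $\quad v^+=P_\Omega(v_k-a_kg)$, $\quad\zeta=g^T(v_k-v^+)$
> - IF $a_k(\beta_k\sigma/\theta_k-\zeta)\le\beta_k^2\rho^2$ (*regular iteration*): $\ v_{k+1}=v^+$, $\ y=x_k$
> - ELSE (*safeguard*): $\ v_{k+1}=P_\Omega\big(v_k-\frac{a_k}{16\beta_k}\nabla f(p_k)\big)$, $\ y=p_k$
> - $C_{k+1}=\operatorname{conv}(C_k\cup\{v_{k+1},c(y)\})$
>
> Return a minimizer $\hat x$ of $f$ on $C_{K+1}$.

The number $\sigma$ depends only on function values along a segment. So the algorithm computes at most $2K+1\le N$ gradients, and only those computed at the points $p_k$ can fail the test.

For the analysis, put $A_k=2a_k/\theta_k$, so that $A_k=A_{k-1}+a_k$. For $k\le K+1$ define
$$\pi_k=f(p_k)-f^*,\qquad\Phi_k=A_{k-1}\pi_k+\tfrac12r_k^2 .$$

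LEMMA 3.2. *A regular iteration has $\Phi_{k+1}\le\Phi_k+\beta_k^2\rho^2$. A safeguard has $\Phi_{k+1}\le\Phi_k-\rho^2/64$.*

*Proof.* We drop the subscript $k$ and put $q=\nabla f(p)$, so that $\sigma=q^T(p-x)$. Note that $\theta\le\beta\le1/16$ and $La\theta\le1/4$.

Both $p$ and $v$ lie in $C_k$. Optimality of $x$ and $p$, convexity and (1.7) give
$$\|q-g\|^2\le L\sigma,\qquad g^T(v-x^*)\ge f(x)-f^*\ge\pi-\sigma,\qquad q^T(v-p)\ge\frac{1-\theta}\theta\,\sigma. \tag{3.1}$$
Since $\theta_{k+1}\le\theta$ and $v_{k+1}\in C_{k+1}$, the point $p+\theta(v_{k+1}-v)$ lies in the set that defines $p_{k+1}$. Hence
$$A_k\pi_{k+1}\le(A_{k-1}+a)\pi+2a\,q^T(v_{k+1}-v)+\tfrac14\|v_{k+1}-v\|^2. \tag{3.2}$$
Put $b=\|v^+-v\|$. By (1.5), $b^2\le a\zeta$.

*Regular iteration.* By (1.5) and (3.1),
$$\tfrac12r_{k+1}^2\le\tfrac12r_k^2-\tfrac12b^2+a\zeta-a(\pi-\sigma),\qquad q^T(v^+-v)\le-\zeta+b\sqrt{L\sigma}.$$
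Combining these with (3.2),
$$\Phi_{k+1}-\Phi_k\le a(\sigma-\zeta)+2ab\sqrt{L\sigma}-\tfrac14b^2\le a\big((1+4La)\sigma-\zeta\big)\le\beta^2\rho^2.$$

*Safeguard.* Here $0\le\zeta<\beta\sigma/\theta$ and $a\sigma/(\theta\beta)>\rho^2$. Put
$$\lambda=\frac a{16\beta}\ge a,\qquad\nu=\sqrt{\frac{\beta\sigma}{a\theta}},\qquad e=\|v_{k+1}-v\|.$$
Then $b/a\le\nu$ and $\|q-g\|\le\nu$. By (1.5),
$$a\,g^T(v^+-v_{k+1})\le(v-v^+)^T(v-v_{k+1})-b^2\le be.$$
It follows that $q^T(v-v_{k+1})\le\zeta+2\nu e$. Using (3.1) and $q^T(p-x^*)\ge\pi$, we obtain
$$q^T(v_{k+1}-x^*)\ge\pi+\frac{1-\theta-\beta}\theta\,\sigma-2\nu e\ge\pi+\frac\sigma{2\theta}-2\nu e.$$
Insert this in (1.5) for the step from $v$ to $v_{k+1}$, and add (3.2), in which $q^T(v_{k+1}-v)\le0$. The result is
$$\Phi_{k+1}-\Phi_k\le-\frac{\lambda\sigma}{2\theta}+2\lambda\nu e-\frac{e^2}4\le-\frac{\lambda\sigma}{2\theta}+4\lambda^2\nu^2=-\frac{a\sigma}{64\,\theta\beta}\le-\frac{\rho^2}{64}.\qquad\square$$

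THEOREM 3.3. *Let $N\ge2$ and $0\le V\le N-1$. On $\mathcal P(L,R,D)$, for any $D$, Algorithm B fails the Cauchy test at most $V$ times, and*
$$f(\hat x)-f^*\le10^9\,\frac{LR^2}{N^2}\sqrt{\frac N{V+1}} .$$

*Proof.* We have $A_0\le1/L$ and $\pi_1\le f(v_1)-f^*$, so $\Phi_1\le R^2/2$ by (1.6). From $\beta_k\le\theta_k+16\tau L$ we get
$$\sum_{k\le K}\beta_k^2\le32\cdot10^{-4}+512\,\tau^2L^2N\le0.004\,(V+1).$$
If there are $s$ safeguards, Lemma 3.2 gives
$$0\le\Phi_{K+1}\le\Big(0.5+0.256-\frac s{V+1}\Big)R^2.$$
Thus $s\le V$. Also $f(\hat x)-f^*\le\pi_{K+1}\le R^2/A_K$, and $A_K\ge\tau N^2/8$. □

**Comments:** Theorems 2.5, 3.1 and 3.3 together give the rate stated in the abstract.

The proofs in this section remain valid when the search sets are enlarged to $\Omega\cap X_k$, and for $V=0$ Algorithm B takes no safeguard. So the worst-case error of the greedy method has exact order $LR^2\min\{\ln(ND/R),\sqrt N\}/N^2$.

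By Corollary 2.6, the optimal iterations that [6] proposes to interleave cannot be thinned to a vanishing proportion if the remaining iterations pass the Cauchy test.

The lower bound concerns the exact test (1.3) in the model (1.2), without strong convexity. It does not decide what happens when only a fixed fraction of the Cauchy decrease is required.
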